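\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}

\title{The Reconstruction Price of Latent Space Consistency\\ in Wasserstein Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein autoencoder must match a latent law and reconstruct its input. With $n$ observations, Vapnik--Chervonenkis (VC) theory controls the latent error to within $n^{-1/2}$ in the Yatracos distance. An encoder trained on the sample can do better by displacing its codes. We ask how much reconstruction loss this costs, and answer with a scaling principle. For any $N\le n$, take the latent error that discrepancy theory guarantees for $N$ well-placed points, and the cost of optimally matching $N$ random points. With $n$ observations, essentially both can be achieved at once, each multiplied by $\sqrt{N/n}$. This holds for every VC family, every decoder and every Polish input space, and we prove a matching worst-case converse. For the Gaussian location model in dimension $d\ge3$, the price of a latent margin $t\ll n^{-1/2}$ has order $\min\{n^{-1/2}(nt^2)^{1-d/2},\,n^{-1/d}\}$. For the squared loss on the unit square we find the exact constant, extending the matching theorem of Ambrosio, Stra and Trevisan.
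\end{abstract}

\section{Introduction}

A Wasserstein autoencoder (WAE) \cite{WAE} consists of an encoder $E$, which should carry the input law $\mu$ to a prescribed latent law $\rho$, and a decoder $D$, which should undo the encoding. Chakrabarty and Das \cite{CD} study it as a constrained problem: minimize the reconstruction loss over encoders whose latent error is at most $t$. They bound the latent sampling error by $n^{-1/2}$, using the VC dimension of a Yatracos family. They bound the sampling error of regeneration by $n^{-1/s}$, using the Wasserstein dimension of $\mu$.

The first rate describes codes that behave like independent draws from $\rho$. The minimizing encoder, however, sees the whole sample, and it can spread its codes more evenly than chance would. To do so it must move them away from the points that decode correctly. This suggests a question that ties the two analyses together.

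\begin{quote}
\emph{What is the least reconstruction loss compatible with a Yatracos margin $t\ll n^{-1/2}$?}
\end{quote}

Suppose that $D_\#\rho=\mu$. For $t$ well above $n^{-1/2}$ the answer is zero with high probability. For $t=0$ it is the optimal transport cost between the sample and $\mu$. Our findings describe the range in between.

\begin{itemize}
\item Suppose $N$ points can always be two-coloured with discrepancy $\Phi(N)$. Then a margin of order $\Phi(N)/\sqrt{nN}$ costs at most about $\sqrt{N/n}$ times the matching cost of $N$ observations (Theorem \ref{T1}). Deterministic encoders suffice.
\item In particular, for VC dimension $v$, the latent rate $n^{-1/2}$ improves to $n^{-1/2-1/(2v)}$ while the regeneration rate $n^{-1/s}$ is kept (Corollary \ref{C1}).
\item For each family with regularly growing discrepancy, the bound is sharp in the worst case over latent laws and decoders (Theorem \ref{T2}).
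\item For half-spaces it is sharp for each smooth compactly supported or Gaussian latent law and each quasi-isometric decoder (Theorem \ref{T3}).
\item On the unit square with squared loss, the margin $n^{-(1+\beta)/2}$ costs $(1+o(1))\min\{\beta,\frac12\}\frac{\log n}{2\pi n}$ (Theorem \ref{T4}).
\end{itemize}

\section{Related Work}

The constrained problem comes from \cite{CD} and is developed further in \cite{CBD}. These papers give upper bounds on the two errors, and do not determine the trade-off between them.

The small-margin end of the trade-off is classical. The smallest half-space error of $n$ points relative to the uniform law on a cube has order $n^{-1/2-1/(2d)}$, by Alexander \cite{Al} and Matou\v{s}ek \cite{Ma}. The cost at $t=0$ is the subject of optimal matching \cite{AKT,BL,WB}, and its planar constant was found in \cite{AST}.

The closest work is that of Smirnov and Vershynin. They show that moving about $m$ sample points brings the Kolmogorov distance down to $1/m$ \cite{SV1}, and they obtain the same rate up to logarithms for boxes in any dimension \cite{SV2}. Points are deleted instead in \cite{DFGR}. These results count the points that are altered. A reconstruction loss measures how far they travel, so it also depends on the geometry of the input law. As we explain after Theorem \ref{T3}, even an optimal count would miss the answer by a polynomial factor. On the transport side, Blanchet, Kang and Murthy \cite{BKM} find the limiting cost of making a sample satisfy finitely many moment equations. Si et al.\ \cite{Si} treat certain infinite systems for which the rate stays parametric. In our problem the effective number of constraints ranges from $1$ to $n$.

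Several of our tools are borrowed. Links between discrepancy and shattering appear in \cite{Me,AGHM}, and we pass from shattering to entropy through \cite{RV}. Rounding one binary digit at a time is due to \cite{LSV}, and repeated halving is used as in \cite{MWW}. Lemma \ref{L4} is a form of the Radon transform embedding of \cite{MSX}. Theorem \ref{T4} uses the linearization method of \cite{AST}.

\section{Preliminaries}

\subsection{Notations}

The input space $(\mathcal X,c)$ and the latent space $\mathcal Z$ are Polish. The latent law $\rho$ has support $\mathcal C$, and the decoder $D:\mathcal Z\to\mathcal X$ is Borel. We write $W_c$ for the $1$-Wasserstein distance, $\nu f=\int f\,d\nu$, and $[x]_r=\max\{-r,\min\{x,r\}\}$. Independent uniform signs are denoted by $\tau_i$. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is given in each statement.

\begin{definition}[Yatracos distance]
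The Yatracos family of a class of densities consists of the sets $\{p\ge q\}$, with $p,q$ in the class. For any family $\Y$ of Borel subsets of $\mathcal Z$, put $\|\nu-\rho\|_\Y=\sup_{S\in\Y}|\nu(S)-\rho(S)|$. Let $\G$ be the convex hull of $\{\pm1_S:S\in\Y\}$.
\end{definition}

We assume that $\Y$ has a nonempty member, and that its indicators are pointwise limits of those of a countable subfamily. We may then treat $\Y$ as countable. The Gaussian location model on $\R^d$ gives the closed half-spaces, together with $\R^d$ itself. The axis-aligned and general Gaussian models, which are the examples of \cite{CD}, give families lying between the half-spaces and the \emph{quadric sets} $\{q\ge0\}$, where $q$ is a polynomial of degree at most two.

\begin{definition}[Discrepancy]
$\Delta(m)$ is the maximum, over lists $z_1,\dots,z_k\in\mathcal Z$ with $k\le m$, of
\[\min_{\chi\in\{\pm1\}^k}\ \sup_{S\in\Y}\Big|\sum_i\chi_i1_S(z_i)\Big|.\]
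\end{definition}

\begin{definition}[Matching profile]
For independent $Z_i,Z_i'\sim\rho$, and with $\pi$ ranging over permutations, put
\[w_k=\Ex\min_\pi\frac1k\sum_{i=1}^kc(DZ_i,DZ'_{\pi(i)}),\qquad \omega_N=\max_{k\le N}\sqrt k\,w_k,\qquad \sigma^2=\Ex\,c(DZ_1,DZ_1')^2.\]
\end{definition}

\begin{definition}[Shattering]
A function class $\mathcal F$ is said to $\eps$-shatter a finite set $F$ if, for some $h:F\to\R$ and every $F'\subseteq F$, some $f\in\mathcal F$ satisfies $f\le h$ on $F'$ and $f\ge h+\eps$ on $F\setminus F'$. The largest size of such a set is $\fat(\mathcal F,\eps)$. The uniform entropy $H(\mathcal F,\eps)$ is the supremum, over finitely supported laws $P$, of the logarithm of the $\eps$-packing number of $\mathcal F$ in $L^2(P)$.
\end{definition}

\subsection{Discrepancy and Matching: A Brief Exposition}

We use the following results, along with the standard tools of empirical process theory \cite{VW}.

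\begin{itemize}
\item[(F1)] If $\Y$ has VC dimension at most $v$, with $v\ge2$, then $\Delta(m)\le C_vm^{1/2-1/(2v)}$. For half-spaces in $\R^d$, $d\ge2$, one has $\Delta(m)\le C_dm^{1/2-1/(2d)}$ \cite{Ma}. Quadric sets have dual shatter function $O(m^d)$, and hence $\Delta(m)\le C_dm^{1/2-1/(2d)}\sqrt{\log(e+m)}$ \cite{MWW}.
\item[(F2)] The expected $W_c$ distance from $D_\#\rho$ to its $k$-sample empirical measure lies in $[w_k/2,w_k]$. For every law on $[0,1]^d$, one has $w_k\le C_dk^{-1/d}$ if $d\ge3$, and $w_k\le C\sqrt{\log(ek)/k}$ if $d=2$ \cite{BL}.
\item[(F3)] For the uniform law $\rho$ on $[0,1]^2$ and its empirical measure, $\Ex W_2^2(\hat\rho_n,\rho)\sim\log n/(4\pi n)$ \cite{AST}.
\item[(F4)] Every class satisfies $\int_0^\infty\sqrt{H(\mathcal F,\eps)}\,d\eps\le C\int_0^\infty\sqrt{\fat(\mathcal F,\eps)}\,d\eps$. If $\fat(\mathcal F,4\eps)\le\frac12\fat(\mathcal F,\eps)$ for all $\eps>0$, then $H(\mathcal F,\eps)\le C\fat(\mathcal F,\eps/C)$. Here $C$ is absolute \cite[Theorems 1.2 and 1.3]{RV}.
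\end{itemize}

\subsection{Problem Setup}

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\hat\mu_n$ be their empirical measure. An encoder is a Markov kernel from $\mathcal X$ to $\mathcal C$, and it may depend on the sample. As in the constrained problem of \cite{CD}, the decoder is fixed. The \emph{price} of the margin $t$ is
\begin{equation}\label{price}
R_n(t)=\inf\Big\{\frac1n\sum_{i=1}^n\int c(X_i,Dz)\,E(X_i)(dz)\ :\ \|E_\#\hat\mu_n-\rho\|_\Y\le t\Big\}.
\end{equation}
Restricting to deterministic encoders gives $R_n^{\det}(t)$. Both are partial infima of Borel functions, so they are universally measurable.

The loss $W_c(\hat\mu_n,(D\circ E)_\#\hat\mu_n)$ of \cite{CD} has the same infimum. Indeed, any coupling of $\hat\mu_n$ with $D_\#\nu$ lifts to an encoder whose encoded law is $\nu$.

\begin{remark}
The constraint in \cite{CD} is written in total variation and then identified with the Yatracos distance. The identification is valid for two densities of the model. An empirical measure, however, is at total variation distance one from every density. The Yatracos distance is what the VC argument controls, so we use it directly.
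\end{remark}

\section{Theoretical Analysis}

We first bound the price from above in general. We then show that the bound is sharp in three senses. The only structural hypothesis concerns the family $\Y$.

\begin{assumption}\label{A1}
$\Delta(m)\le\Phi(m)$ for all $m\ge1$, where $\Phi:(0,\infty)\to(0,\infty)$ satisfies, for some $a\in(0,\frac14]$ and $K\ge1$,
\[K^{-1}(y/x)^a\le\Phi(y)/\Phi(x)\le K(y/x)^{1/2-a}\qquad(0<x\le y).\]
\end{assumption}

By (F1), every VC family admits such a $\Phi$. Conversely, the assumption forces finite VC dimension, because a shattered set of size $m$ has discrepancy at least $m/2$. Note that $\Phi(m)\ge1$ for integers $m\ge1$. We set $\Phi(0)=0$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $\sigma<\infty$. There is $C=C(a,K)$ such that, for all integers $1\le N\le n$,
\[t\ge C\,\frac{\Phi(N)}{\sqrt{nN}}\quad\Longrightarrow\quad \Ex R_n(t)\le W_c(\mu,D_\#\rho)+C\,\frac{\sigma+\omega_N}{\sqrt n}.\]
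If $\mu$ has no atoms, the same holds for $R_n^{\det}(t)$.
\end{theorem}

When $\sigma+\omega_N\asymp\sqrt N w_N$, the margin and the excess loss are the pair $(\Phi(N)/N,\,w_N)$ multiplied by $\sqrt{N/n}$. This is the scaling principle described above.

We need three lemmas, each under Assumption \ref{A1} and with constants depending only on $a$ and $K$. All lemmas are proved in the Appendix.

\begin{lemma}\label{L1}
Let $p_1=1/(\frac12+a)$ and $p_2=1/(1-a)$, which lie in $(1,2)$. For all real $k,\eps>0$, with $\gamma=\Phi(k)/k$,
\[H(\G,\eps)\lesssim k\big\{(\gamma/\eps)^{p_1}+(\gamma/\eps)^{p_2}\big\}.\]
\end{lemma}

\begin{lemma}\label{L2}
Let $\mathcal A\subset\R^m$ be a symmetric polytope and put $\|x\|_{\mathcal A}=\max_{g\in\mathcal A}\langle g,x\rangle$. Suppose every $I\subseteq\{1,\dots,m\}$ has a $\pm1$ colouring, extended by zero, of seminorm at most $\Lambda\Phi(|I|)$. For $\gamma>0$ and any $\tau\in\{\pm1\}^m$, put $\Theta(\tau)=\max_{g\in\mathcal A}\sum_i\tau_i[g_i]_\gamma$. Then
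\[\min_{\chi\in\{\pm1\}^m}\|\chi\|_{\mathcal A}\le\Theta(\tau)+C\Lambda\,\Phi\big(\Theta(\tau)/\gamma\big).\]
\end{lemma}

\begin{lemma}\label{L3}
For every sample of distinct points and every $t\ge0$, one has $R_n^{\det}\big(t+C\Phi(n)/n\big)\le R_n(t)$.
\end{lemma}

The dual of \eqref{price} involves a Lipschitz function lying below a multiple of an element of $\G$. The idea of the proof is to insert between them a function whose complexity is governed by $N$ random anchor points.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: reductions.} Since $\Phi(n)/n\le K\Phi(N)/\sqrt{nN}$, the deterministic statement follows from the first one and Lemma \ref{L3}.

The infimum in \eqref{price} may be taken over $n$-tuples of laws $(E_i)$, because the laws attached to tied observations can be averaged. The constraint then does not involve the sample. Hence changing the sample from $(x_i)$ to $(x_i')$ changes $R_n(t)$ by at most $\frac1n\sum_ic(x_i,x_i')$. By coupling $\mu$ optimally with $D_\#\rho$, we may assume that $X_i=DZ_i$ with $Z_i\sim\rho$.

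The same bound and the Efron--Stein inequality give $\operatorname{Var}R_n(t)\le\sigma^2/(2n)$. A median is within one standard deviation of the mean. So, with $\omega=\omega_N$, it suffices to show that $R_n(t)\lesssim\omega/\sqrt n$ with probability at least $\frac12$. This is trivial if $\omega=0$. Otherwise put
\[c_D(z,z')=c(Dz,Dz'),\qquad w=\omega/\sqrt N\ge w_N,\qquad M=wN/\Phi(N)\le\omega\sqrt N.\]

\emph{Step 2: anchors.} Draw $Y=(Y_1,\dots,Y_N)$ independently from $\rho$. Given $Y$, define a law $P$ on $\mathcal C\times\{1,\dots,N\}$ as follows. Draw a fresh $N$-sample from $\rho$, match it optimally to $Y$, and return a uniformly chosen point of that sample with the index of its partner. For every $Y$, the marginals of $P$ are $\rho$ and the uniform law. The function $r(z,j)=c_D(z,Y_j)$ satisfies $\Ex Pr=w_N$.

Given $Y$, let $(Z_i,J_i)_{i\le n}$ and $(Z_i',J_i')_{i\le n'}$ be independent samples from $P$, where $n'\ge n$. Call their empirical measures $P_n$ and $P'$, with first marginals $\hat\rho_n$ and $\hat\rho'$. The $Z_i$ have the required joint law. The $J_i$ are independent, uniform, and independent of $Y$.

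\emph{Step 3: duality.} Let $F$ be the finite set of all $Z_i$ and $Z_i'$. Minimizing over laws $E_i$ on $F$, put
\[V=\min_{(E_i)}\Big\{\frac1n\sum_i\int c_D(Z_i,z)E_i(dz)+M\Big\|\frac1n\sum_iE_i-\hat\rho'\Big\|_\Y\Big\}.\]
The finite-dimensional minimax theorem gives $V=\max_{g\in M\G}(\hat\rho_nf_g-\hat\rho'g)$, where
\[f_g(z)=\min\Big\{M,\ \min_{z'\in F}\big(g(z')+c_D(z,z')\big)\Big\}.\]
The truncation at $M$ has no effect on $F$. The function $f_g$ is $1$-Lipschitz for $c_D$, and $f_g\le g$ on $F$. The vector $u_j=f_g(Y_j)$ belongs to
\[U=\{u\in[-M,M]^N:\ |u_j-u_l|\le c_D(Y_j,Y_l)\text{ for all }j,l\}.\]
Define
\[\psi_{g,u}(z,j)=u_j+[g(z)-u_j]_{r(z,j)}.\]
This is the projection of $g(z)$ onto an interval that contains $f_g(z)$. Therefore $f_g(z)\le\psi_{g,u}(z,j)\le g(z)$ for $z\in F$, and
\[V\le\sup_{g\in M\G,\,u\in U}(P_n-P')(\psi_{g,u}-u_1).\]
Symmetrizing conditionally on $Y$ yields $\Ex V\le2(T_n+T_n^*)/n+2(T_{n'}+T_{n'}^*)/n'$. Here, with $r_i=r(Z_i,J_i)$,
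\[T_n=\Ex\sup_u\Big|\sum_{i\le n}\tau_i(u_{J_i}-u_1)\Big|,\qquad T_n^*=\Ex\sup_{g,u}\Big|\sum_{i\le n}\tau_i[g(Z_i)-u_{J_i}]_{r_i}\Big|.\]
We show that both are $\lesssim\omega\sqrt n$ for every $n\ge N$.

\emph{Step 4: the term $T_n$.} We follow the proof of the multiplier inequality \cite[Section 2.9]{VW}. Fix a set $I$ of $k\ge1$ anchor indices. Extend $u$ to a $1$-Lipschitz function $f$, and let $\bar f$ be the mean of $f$ over $k$ fresh draws $(Y_j')_{j\in I}$.

The sum $\sum_{j\in I}\tau_j(f(Y_j)-\bar f)$ is the average, over cyclic shifts $\pi$ of $I$, of $\sum_{j\in I}\tau_j(f(Y_j)-f(Y'_{\pi(j)}))$. By symmetry, the signs can be dropped from each of these sums without changing the law of its supremum over $f$. That supremum is then at most the total cost of an optimal matching. Also $|\bar f-u_1|\le\frac1k\sum_jc_D(Y_j',Y_1)$. Thus
\[\Ex\sup_u\Big|\sum_{j\in I}\tau_j(u_j-u_1)\Big|\le kw_k+\sqrt k\,w_1\le2\omega\sqrt k.\]
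The vector $\xi_j=\sum_{i:J_i=j}\tau_i$ is independent of $Y$, and its law is invariant under sign changes of the coordinates. Moreover $\Ex\xi_1^4\le4(n/N)^2$. Writing $|\xi_j|=\int_0^\infty1\{|\xi_j|>y\}\,dy$, we obtain
\[T_n\le2\omega\int_0^\infty\sqrt{N\,\Prob(|\xi_1|>y)}\,dy\lesssim\omega\sqrt n.\]

\emph{Step 5: the entropy of $U$.} For $j\ge2$, let $Y_{j^*}$ be a point nearest to $Y_j$ among $Y_1,\dots,Y_{\lfloor j/2\rfloor}$, and let $\ell_j$ be their distance. In a matching, each point travels at least its distance to the other sample. Hence $\Ex\ell_j\le w_{\lfloor j/2\rfloor}\lesssim\omega/\sqrt j$.

Put $\ell_1=M$, $\alpha_1=\frac12$, and $\alpha_j=\frac1{14}(j/N)^{1/4}$ for $j\ge2$. Indices at least halve along a chain $j,j^*,\dots,1$, so the $\alpha$'s along it sum to at most one. Round $u_1$ to accuracy $\alpha_1\eps$, and round each increment $u_j-u_{j^*}\in[-\ell_j,\ell_j]$ to accuracy $\alpha_j\eps$. This gives an $\eps$-net of $U$ in the maximum norm, whose log-cardinality is at most
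\[H_U(\eps)=\sum_j\log\max\big\{1,\lceil\ell_j/(\alpha_j\eps)\rceil\big\}.\]
Its integral $B=\int_0^\infty H_U(\eps)\,d\eps$ is at most $2\sum_j\ell_j/\alpha_j$. Consequently
\begin{equation}\label{B}
\Ex B\lesssim M+\omega N^{1/4}\sum_{j\le N}j^{-3/4}\lesssim\omega\sqrt N.
\end{equation}

\emph{Step 6: the term $T_n^*$.} Condition on everything except the signs. We control only the mean $\bar r$ of the $r_i$, so we group them by size. Assume $\bar r>0$ and put $b_l=2^l\bar r$. Let $I_0=\{i:r_i\le b_0\}$, and let $I_l=\{i:b_{l-1}<r_i\le b_l\}$ for $l\ge1$. The sizes $n_l=|I_l|$ satisfy $n_l\le2^{1-l}n$ and $\sum_ln_lb_l\le3n\bar r$.

On $I_l$, the clipped class contains zero and is bounded by $b_l$. Clipping is a contraction. Dudley's entropy bound, applied to each $I_l$, therefore bounds the conditional expectation by a constant times
\begin{equation}\label{dud}
\sum_l\sqrt{n_l}\int_0^{b_l}\sqrt{H(\G,\eps/M)}\,d\eps+\sum_l\sqrt{n_l}\int_0^{b_l}\sqrt{H_U(\eps)}\,d\eps.
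\end{equation}
Apply Lemma \ref{L1} with $k=N$, so that $M\gamma=w$. The first sum is at most a constant times
\[\sum_{p\in\{p_1,p_2\}}\sqrt{nN}\,w^{p/2}\,\bar r^{\,1-p/2}\sum_{l\ge0}2^{l(1-p)/2}.\]
Since $1<p<2$ and $\Ex\bar r\le w$, its expectation is $\lesssim\sqrt{nN}\,w=\omega\sqrt n$.

For the second sum, the Cauchy--Schwarz inequality gives $(\int_0^b\sqrt{H_U})^2\le2\sqrt b\int_0^b\sqrt\eps\,H_U(\eps)\,d\eps$. Summing a geometric series, we get $\sum_lb_l^{-1}(\int_0^{b_l}\sqrt{H_U})^2\le7B$. A second application of Cauchy--Schwarz bounds the second sum in \eqref{dud} by $\sqrt{21n\bar rB}$. By \eqref{B}, its expectation is $\lesssim\omega\sqrt n$.

\emph{Step 7: conclusion.} We have shown that $\Ex V\le C_0\omega/\sqrt n$. With probability at least $\frac34$, the minimizer in $V$ therefore has loss at most $4C_0\omega/\sqrt n$, and its encoded law is within $4C_0\omega/(M\sqrt n)=4C_0\Phi(N)/\sqrt{nN}$ of $\hat\rho'$. As $\Y$ is a VC family, we can take $n'$ so large that $\|\hat\rho'-\rho\|_\Y\le\Phi(N)/\sqrt{nN}$ with probability at least $\frac34$. Both events hold with probability at least $\frac12$, as required.
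\end{proof}

The next statement puts Theorem \ref{T1} in the terms of \cite{CD}.

\begin{corollary}\label{C1}
Let $\Y$ have VC dimension at most $v$, with $v\ge2$. Let $\mu=T_\#\rho$ be atomless and compactly supported, and let $s>2$ exceed its upper $1$-Wasserstein dimension \cite{WB}. Suppose $\sup_zc(Dz,Tz)\le\eps$. Then, for $1\le N\le n$,
\[\Ex R_n^{\det}\big(C_vn^{-1/2}N^{-1/(2v)}\big)\le\eps+C_{v,\mu,s}\,n^{-1/s}(N/n)^{1/2-1/s}.\]
\end{corollary}

\begin{proof}
Replacing $D$ by $T$ changes the loss by at most $\eps$. For $T$, \cite[Theorem 1]{WB} gives $w_k\lesssim k^{-1/s}$. Now apply (F1) and Theorem \ref{T1}.
\end{proof}

\begin{remark}
The regeneration error $W_c((D\circ E)_\#\hat\mu_n,\mu)$ is at most the loss plus $W_c(\hat\mu_n,\mu)$. Taking $N=n$ thus gives latent error $O(n^{-1/2-1/(2v)})$ together with regeneration error $\eps+O(n^{-1/s})$.
\end{remark}

We turn to lower bounds. Fix $\Y$ and an integer $s\ge3$. Let $R_n^*(t)$ be the supremum of $\Ex R_n(t)$ over all latent laws $\rho$ and all decoders into the Euclidean cube $[0,1]^s$, with $\mu=D_\#\rho$.

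\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, and suppose $\Delta(m)\ge\eta\Phi(m)$ for some $\eta>0$ and all $m$. With positive constants depending only on $a,K,\eta,s$, for $N_0\le N\le n$,
\[R_n^*\Big(C\frac{\Phi(N)}{\sqrt{nN}}\Big)\lesssim\frac{N^{1/2-1/s}}{\sqrt n}\lesssim R_n^*\Big(c_0\frac{\Phi(N)}{\sqrt{nN}}\Big).\]
In particular, suppose $\Delta(m)\asymp m^{1/2-\beta}$ with $0<\beta<\frac12$. Then, whenever $n$ is large enough and $nt^2$ is small enough,
\[R_n^*(t)\asymp n^{-1/2}\min\big\{n,(nt^2)^{-1/(2\beta)}\big\}^{1/2-1/s}.\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{T1} and (F2). For the lower bound, take a list of at most $N$ points with discrepancy at least $\eta\Phi(N)$. Apply Lemma \ref{L2} to the restriction of $\G$ to this list, with $\Lambda=1$ and $\gamma=\Phi(N)/N$. If $\Theta(\tau)=x\gamma N$ with $x\le1$, the lemma gives $\eta\le x+CKx^a$. Hence $\Theta(\tau)\gtrsim\gamma N$ for every $\tau$.

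Let $k\le N$ be the shattering dimension of the clipped class $\{[g]_\gamma\}$ on the list, at scale $\kappa\gamma$. This class shatters nothing at scales above $2\gamma$. Dudley's bound and (F4) give
\[\gamma N\lesssim\Ex\Theta(\tau)\lesssim\sqrt N\big(\kappa\gamma\sqrt N+\gamma\sqrt k\big).\]
For a small constant $\kappa$, this forces $k\gtrsim N$. In particular $k\ge2$ if $N_0$ is large.

Let $F$ be a shattered set of size $k$. Its levels satisfy $-\gamma\le h<h+\kappa\gamma\le\gamma$, so the unclipped class $\G$ shatters $F$ at the same scale. By convexity and symmetry, for each $\chi:F\to\{\pm1\}$ some $g\in\G$ has $\chi g\ge\kappa\gamma/2$ on $F$. Thus $\|x\|_\Y\ge\frac12\kappa\gamma\|x\|_1$ for every signed measure $x$ on $F$.

Let $\rho$ be uniform on $F$. Let $D$ send the points of $F$ to points at mutual distance at least $\delta\asymp N^{-1/s}$. Every feasible encoded law $\nu$ satisfies $\|\nu-\rho\|_1\le2t/(\kappa\gamma)$, so
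\[R_n(t)\ge\frac\delta2\Big(\|\hat\rho_n-\rho\|_1-\frac{2t}{\kappa\gamma}\Big).\]
The mean absolute deviation of the binomial law gives $\Ex\|\hat\rho_n-\rho\|_1\gtrsim\sqrt{k/n}$. At the stated margin $t/\gamma=c_0\sqrt{N/n}$, and the lower bound follows for small $c_0$.

For the last assertion, solve for $N$ and use monotonicity in $t$. When the solution exceeds $n$, use $N=n$ for the lower bound and $\Ex R_n(0)\le w_n$ for the upper bound.
\end{proof}

These extremal laws are discrete and depend on $N$. We next show that the same price is paid by the smooth latent laws and quasi-isometric decoders considered in \cite{CD}. Recall that $D$ is \emph{$A$-quasi-isometric} if $A^{-1}|z-z'|\le c(Dz,Dz')\le A|z-z'|$.

\begin{lemma}\label{L4}
Let $\nu,\rho$ be laws on $\R^d$, $d\ge2$, that differ by at most $t$ on every closed half-space. Every smooth $g$ supported in $B(0,2)$ satisfies $|\nu g-\rho g|\le C_d\,t\,\|g\|_{H^{(d+1)/2}}$, where the norm is the $L^2$ Sobolev norm.
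\end{lemma}

\begin{theorem}\label{T3}
Let $d\ge2$. Let $\rho$ be the standard Gaussian law on $\R^d$, or have a bounded, compactly supported density that is bounded away from zero on some ball. Let $D$ be $A$-quasi-isometric and $\mu=D_\#\rho$. For $n\ge2$ and $0\le t\le c_0n^{-1/2}$, put $N=\min\{n,(nt^2)^{-d}\}$. If $\Y$ is the family of half-spaces, then
\[\Ex R_n(t)\asymp\begin{cases}n^{-1/2}\sqrt{\log N},&d=2,\\ n^{-1/2}N^{1/2-1/d},&d\ge3.\end{cases}\]
For quadric sets the same lower bound holds, and the upper bound holds with $(nt^2)^{-d}$ replaced by $(nt^2)^{-d}\log^d(1/(nt^2))$. All constants, including $c_0>0$, depend only on $d,\rho,A$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The rates in (F2) also hold for the Gaussian law. To see this, split a $k$-sample among the shells $\{l-1\le|z|<l\}$, of masses $p_l$, and test against $1$-Lipschitz functions vanishing at the origin. Apply (F2) inside each shell, conditionally on its count. The fluctuation of that count adds at most $l\sqrt{p_l/k}$. Shell $l$ thus contributes at most $Cl\sqrt{p_l}$ times the rate, and $\sum_ll\sqrt{p_l}<\infty$. The upper bounds now follow from (F1) and Theorem \ref{T1}, or from $\Ex R_n(0)\le w_n$ when the required integer exceeds $n$.

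\emph{Lower bounds.} It suffices to treat half-spaces. After a translation and a dilation, the density is bounded below on $B(0,2)$. Write $X_i=DZ_i$. An encoder with feasible encoded law $\nu$ has loss at least $W/A$, where $W=W_1(\hat\rho_n,\nu)$.

Suppose $h$ is supported in $B(0,2)$, with $\int h\,dz=0$ and $\|h\|_4^4\lesssim n\|h\|_2^4$. Then $(\hat\rho_n-\rho)h$ has second moment $\asymp\|h\|_2^2/n$ and fourth moment $\lesssim\|h\|_2^4/n^2$. By the Paley--Zygmund inequality, there is a constant $\kappa>0$ with
\begin{equation}\label{PZ}
\Prob\big(|(\hat\rho_n-\rho)h|\ge\kappa\|h\|_2/\sqrt n\big)\ge\kappa.
\end{equation}
Fix a smooth $1$-Lipschitz function $\phi\ne0$, supported in $\{\frac12<|z|<1\}$, with integral zero.

Let $d\ge3$ and $1\le L\le n^{1/d}$. Choose $\asymp L^d$ disjoint balls $B(y_j,1/L)\subset B(0,2)$, and put $h_j=L^{-1}\phi(L(\cdot-y_j))$. Let $g=\sum_j\pm h_j$, with the signs of $(\hat\rho_n-\rho)h_j$. Then $g$ is $1$-Lipschitz. Also $\|g\|_{H^k}\lesssim L^{k-1}$ for integers $k\ge0$, and hence for $k=(d+1)/2$ by interpolation. Lemma \ref{L4} gives
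\[W\ge(\hat\rho_n-\nu)g\ge\sum_j|(\hat\rho_n-\rho)h_j|-CtL^{(d-1)/2}.\]
The right side does not involve $\nu$. By \eqref{PZ}, its expectation is at least $n^{-1/2}L^{d/2-1}(\kappa'-Ct\sqrt{nL})$ for a constant $\kappa'>0$. Take $L=\min\{n^{1/d},\kappa''/(nt^2)\}$ with $\kappa''$ small. Then $L\ge1$ if $c_0$ is small, and the claim follows.

Let $d=2$. Let $m\ge1$ be the largest integer with $2^{m-1}\le\min\{\sqrt n,(nt^2)^{-1/6}\}$, so that $m\asymp\log N$. Put $h=\sum_{j=0}^{m-1}2^j\phi(2^j\cdot)$. The summands have disjoint supports, and
\[\|h\|_2^2\asymp m,\qquad\|h\|_4^4\lesssim4^m\lesssim n,\qquad t\|h\|_{H^{3/2}}\lesssim t\,2^{3m/2}\lesssim\sqrt{c_0/n}.\]
Let $\Omega$ be the set of $y\in B(0,1)$ for which the event in \eqref{PZ} occurs for $h(\cdot-y)$. It does not depend on $\nu$, and its expected area is at least $\kappa$. If $c_0$ is small, Lemma \ref{L4} gives $|(\hat\rho_n-\nu)h(\cdot-y)|\gtrsim\sqrt{m/n}$ for all $y\in\Omega$.

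Integrating along the segments of an optimal plan produces a vector measure $\mathbf v$, of total variation at most $W$, such that
\[(\hat\rho_n-\nu)h(\cdot-y)=\int\nabla h(z-y)\cdot\mathbf v(dz).\]
The Fourier transform of $\nabla h$ is $\sum_j\widehat{\nabla\phi}(2^{-j}\xi)$. It is bounded uniformly in $m$, because $\widehat{\nabla\phi}$ is a Schwartz function vanishing at zero. Also $|\nabla^2h(z)|\lesssim|z|^{-3}$. Convolution with $\nabla h$ is therefore of weak type $(1,1)$, uniformly in $m$, by the Calder\'on--Zygmund theorem \cite[Chapter II]{St}. The estimate extends to finite measures by mollification. It gives $|\Omega|\sqrt{m/n}\lesssim W$. Take the infimum over $\nu$ and then the expectation.
\end{proof}

\begin{remark}
The Yatracos family of all Gaussians has VC dimension of order $d^2$. Its price nevertheless has the same exponent as that of the location model, and in the plane it has the same order.

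For $d\ge3$, the test function $g$ above is bounded by $1/L$. So the expected fraction of the sample that moves is $\gtrsim\sqrt{N/n}$. Charging each moved point a constant distance could therefore give no bound better than $\sqrt{N/n}$. For half-spaces this exceeds the true price by the factor $N^{1/d}$.
\end{remark}

WAEs are usually trained with the squared loss. Let $R_n^{(2)}(t)$ denote \eqref{price} with $c(x,y)=|x-y|^2$. In the plane we can find its leading constant.

\begin{theorem}\label{T4}
Let $\mu=\rho$ be uniform on $[0,1]^2$ and let $D$ be the identity. Let $\Y$ be the half-planes, the quadric sets, or a family in between. For every $\beta>0$,
\[\lim_{n\to\infty}\frac n{\log n}\,\Ex R_n^{(2)}\big(n^{-(1+\beta)/2}\big)=\frac{\min\{\beta,1/2\}}{2\pi}.\]
\end{theorem}

\begin{proof}
By monotonicity in the margin and (F3), it suffices to treat $\beta<\frac12$. Put $t=n^{-(1+\beta)/2}$. Call an event \emph{overwhelming} if its complement has probability $O(n^{-10})$. Let $\phi_k$, for $k\in\mathbb Z_{\ge0}^2\setminus\{0\}$, be the nonconstant orthonormal cosine functions on the square. Their Neumann eigenvalues $\lambda_k=\pi^2|k|^2$ satisfy
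\begin{equation}\label{weyl}
\sum_{|k|\le L}\lambda_k^{-1}=\frac{\log L}{2\pi}+O(1).
\end{equation}

\emph{Lower bound.} Put $L=n^\beta$, $b_k=\hat\rho_n\phi_k$, $g=\sum_{|k|\le L}b_k\phi_k/\lambda_k$, and $\Gamma=\frac1n\sum_{|k|\le L}\lambda_k^{-1}$. Taylor's formula gives
\[2(g(x)-g(z))\le|\nabla g(x)|^2+(1+\|\nabla^2g\|_\infty)|x-z|^2.\]
Integrate this against the coupling defined by a feasible encoder. Its encoded law is supported on the square, so Lemma \ref{L4} applies to $g$ times a fixed smooth cutoff. We obtain
\begin{equation}\label{tay}
(1+\|\nabla^2g\|_\infty)R_n^{(2)}(t)\ge2(\hat\rho_n-\rho)g-\hat\rho_n|\nabla g|^2-Ct\Big(\sum_{|k|\le L}b_k^2/|k|\Big)^{1/2}.
\end{equation}
Since $\Ex b_k^2=1/n$, the first term on the right has mean $2\Gamma$, and the last has mean $O(t\sqrt{L/n})=O(1/n)$. In $\nabla g(X_1)$, the contribution of the observation $X_1$ itself is $O(L/n)$. The other observations contribute a term that is centred given $X_1$ and has mean square at most $\Gamma$. Hence $\Ex\hat\rho_n|\nabla g|^2\le\Gamma+O(1/n)$.

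At a fixed point, each entry of $\nabla^2g$ is an average of $n$ independent centred variables, with size and variance $O(L^2)$. The third derivatives of $g$ are $O(L^3)$. Since $\beta<\frac12$, Bernstein's inequality on a grid of mesh $n^{-2}$ shows that $\|\nabla^2g\|_\infty=o(1)$ on an overwhelming event. Off that event, the left side of \eqref{tay} is $O(n)$. Therefore $(1+o(1))\Ex R_n^{(2)}(t)\ge\Gamma-O(1/n)$, and \eqref{weyl} gives the lower bound.

\emph{Upper bound.} Fix $\beta'\in(\beta,\frac12)$ and put $m=\lceil n^{\beta'}\rceil$. Divide the square into $m^2$ equal square cells. Let $\Pi$ denote averaging over cells, let $f$ be the histogram density of the sample, and solve $-\Delta\psi=f-1$ with Neumann boundary conditions. (Here $\Delta$ is the Laplacian.) As $\Pi$ is a projection of rank $m^2$, we have $\sum_k\|\Pi\phi_k\|_2^2\le m^2$. Splitting the following sum at $|k|=m$ gives
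\begin{equation}\label{energy}
\Ex\|\nabla\psi\|_2^2=\frac1n\sum_k\frac{\|\Pi\phi_k\|_2^2}{\lambda_k}\le\frac{\log m}{2\pi n}+O(1/n).
\end{equation}

On an overwhelming event, $\|f-1\|_\infty=o(1)$ and $\|\nabla\psi\|_\infty=o(1/m)$. The first bound is Bernstein's inequality for the cell counts. For the second, the Neumann Green function satisfies $|\nabla_xG(x,y)|\lesssim|x-y|^{-1}$, by reflection onto a torus. Thus $\nabla\psi(x)=(\hat\rho_n-\rho)\Pi\nabla_xG(x,\cdot)$ is an average of centred variables of size $O(m)$ and variance $O(\log n)$. Bernstein's inequality bounds it by $O(\log n/\sqrt n)$ on a grid of mesh $n^{-2}$. This extends to the whole square, because $\nabla\psi$ is $\frac12$-H\"older with constant $O(\|f-1\|_\infty)$.

Condition on the cells containing the $X_i$, and assume this event. The densities $f_y=(1-y)f+y$, $0\le y\le1$, solve the continuity equation with velocity $-\nabla\psi/f_y$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, they are the time marginals of a random integral curve of that field. Its endpoints couple $f$ with $\rho$. The coupling has squared cost at most $(1+o(1))\|\nabla\psi\|_2^2$, and it moves no point further than $1/m$.

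Draw a code $Z_i$ from the conditional law of this coupling at $X_i$, independently for each $i$. Given the cells, the $X_i$ are independent with average law $f$. So the $Z_i$ are independent with average law $\rho$, and the expected loss is the cost of the coupling.

It remains to check the constraint. Let $Z_i'$ be conditionally independent copies of the $Z_i$. For $S=\{q\ge0\}$ with $q\not\equiv0$, the difference $1_S(Z_i)-1_S(Z_i')$ vanishes unless the conic $\{q=0\}$ passes within $1/m$ of the cell of $X_i$. This happens for $O(m)$ cells, and hence for $O(n/m)$ indices. By Sauer's lemma, there are only polynomially many such difference vectors. Symmetrization and Hoeffding's inequality now show that $\|\frac1n\sum_i\delta_{Z_i}-\rho\|_\Y$ has $L^p$ norm $O_p(\sqrt{\log n/(nm)})$ for every $p$.

Since $\beta'>\beta$, Markov's inequality with large $p$ shows that the encoder $X_i\mapsto Z_i$ is feasible on an overwhelming event. Elsewhere we use $R_n^{(2)}(t)\le2$. Apply \eqref{energy} and let $\beta'\downarrow\beta$.
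\end{proof}

\section{Conclusion}

A trained encoder can beat the latent rate $n^{-1/2}$, and the cost of doing so is governed by an effective sample size $N$. The discrepancy of the Yatracos family converts the margin into $N$. The matching profile of the decoded law then converts $N$ into a reconstruction loss. The resulting bound is sharp in the worst case for every family with regularly growing discrepancy, and it is sharp for individual smooth models with half-space constraints.

\section{Future Work}

For quadric sets in dimension $d\ge3$, Theorem \ref{T3} leaves a gap of $\log^{d/2-1}(1/(nt^2))$. Families with polylogarithmic discrepancy, such as boxes, satisfy Theorem \ref{T1} with arbitrarily small $a$, but they are not covered by Theorem \ref{T2}. Our lower bounds also concern a fixed decoder. They persist, up to an additive $\eps$ in the metric loss, for trained decoders that are uniformly $\eps$-close to a fixed one. We have not determined how much of the price a freely trained decoder can exchange for additional distortion.

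\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{L1}]
Suppose $\G$ $\eps$-shatters $m$ points. For each sign vector $\chi$, half the difference of two suitable elements is a function $g\in\G$ with $\chi_ig(z_i)\ge\eps/2$ for all $i$. Hence $\eps m/2\le\Delta(m)\le\Phi(m)$. By Assumption \ref{A1}, this gives $m\le k(2K\gamma/\eps)^{p_1}$ if $m\ge k$, and $m\le k(2K\gamma/\eps)^{p_2}$ if $m\le k$. Thus
\[\fat(\G,\eps)\le V(\eps):=4K^2k\{(\gamma/\eps)^{p_1}+(\gamma/\eps)^{p_2}\},\qquad V(4\eps)\le V(\eps)/4.\]
To meet the regularity condition of (F4), add new points $1,2,\dots$ to the domain. Extend each $g\in\G$ in all ways with $0\le g(j)\le V^{-1}(j)$. The enlarged class has shattering dimension between $\lfloor V(\eps)\rfloor$ and $2\lfloor V(\eps)\rfloor$. Since $2\lfloor V/4\rfloor\le\frac12\lfloor V\rfloor$, (F4) applies to it and gives $H(\G,\eps)\lesssim V(\eps)$.
\end{proof}

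\begin{proof}[Proof of Lemma \ref{L2}]
Write $\Theta=\Theta(\tau)$. By the minimax theorem,
\[\min_{\theta\in[0,1]^m}\Big\{\gamma\sum_i\theta_i+\big\|((1-\theta_i)\tau_i)_i\big\|_{\mathcal A}\Big\}=\max_{g\in\mathcal A}\sum_i\min\{\gamma,\tau_ig_i\}\le\Theta.\]
Take a minimizer, and put $p=\theta/2$ and $y_i=(1-2p_i)\tau_i$. Then $\|y\|_{\mathcal A}\le\Theta$ and $\sum_ip_i\le\Theta/\gamma$. Round each $p_i$ down to a multiple of $2^{-q}$. The resulting change in $y$ tends to zero as $q\to\infty$.

For $b=q,\dots,1$ in turn, let $I$ be the set of coordinates at which $p_i$ is an odd multiple of $2^{-b}$. Then $|I|\le2^b\Theta/\gamma$. Take a colouring $\chi$ of $I$ as in the hypothesis. Add $2^{-b}\tau_i\chi_i$ to each $p_i$, first replacing $\chi$ by $-\chi$ if necessary so that $\sum_ip_i$ does not increase. All coordinates stay in $[0,1]$ and become multiples of $2^{1-b}$. The vector $y$ changes in seminorm by at most
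\[2^{1-b}\Lambda\Phi(|I|)\lesssim2^{-b/2}\Lambda\Phi(\Theta/\gamma).\]
At the end $y$ is a sign vector. Sum over $b$ and let $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
We first show that any $m$ pairs $(z_l,z_l')$ admit signs with
\begin{equation}\label{pair}
\sup_{S\in\Y}\Big|\sum_l\chi_l\big(1_S(z_l)-1_S(z_l')\big)\Big|\lesssim\Phi(m).
\end{equation}
Let $\mathcal A=\{(g(z_l)-g(z_l'))_l:g\in\G\}$, and let $\Lambda$ be the smallest constant allowed in Lemma \ref{L2}. By passing to an index set that attains it, we may assume that $\min_\chi\|\chi\|_{\mathcal A}=\Lambda\Phi(m)$.

Put $k=\eta m$ and $\gamma=\Phi(k)/k$, with $\eta\in(0,1)$ to be chosen. In the normalized Euclidean norm, the logarithm of the $\eps$-covering number of $\mathcal A$ is at most $2H(\G,\eps/2)$. Dudley's bound and Lemma \ref{L1} give $\Ex\Theta(\tau)\lesssim\gamma\sqrt{mk}$. So some $\tau$ has $\Theta(\tau)/\gamma\lesssim\sqrt\eta\,m$ and $\Theta(\tau)\lesssim\eta^{-1/2}\Phi(m)$. For small $\eta$, Lemma \ref{L2} then yields
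\[\Lambda\le C\eta^{-1/2}+C\eta^{a/2}\Lambda.\]
Choosing $\eta$ with $C\eta^{a/2}\le\frac12$ proves \eqref{pair}.

Now take a feasible encoder with finite loss. By the law of large numbers and the Glivenko--Cantelli property of $\Y$, we can replace each $E(X_i)$ by the uniform law on a list of $2^q$ points of $\mathcal C$. For large $q$, this changes the loss arbitrarily little and changes the encoded law by at most $\Phi(n)/n$.

Suppose each observation currently has $2^{b+1}$ codes. Pair the codes within each list, which gives $m=n2^b$ pairs in all. Use the signs from \eqref{pair} to keep one code from each pair. The encoded law moves by at most $C\Phi(m)/m$, and the same is true of the complementary choice. The losses of the two choices average to the current loss, so one of them does not increase it. Keep that one.

After $q$ rounds each observation has a single code. The halving has moved the encoded law by at most $C\sum_{b\ge0}\Phi(n2^b)/(n2^b)\lesssim\Phi(n)/n$. Since the observations are distinct, this assignment is a deterministic encoder.
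\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Fourier inversion in polar coordinates gives $g(z)=C_d\int_{S^{d-1}}G_\theta(\theta\cdot z)\,d\theta$, where $\hat G_\theta(y)=|y|^{d-1}\hat g(y\theta)$. Put $m_\theta(y)=y|y|^{d-1}\hat g(y\theta)$. The Cauchy--Schwarz inequality with weight $1+b^2$, followed by Plancherel's theorem, gives $\int|G_\theta'(b)|\,db\lesssim\|m_\theta\|_2+\|m_\theta'\|_2$. Moreover,
\[\int\big(\|m_\theta\|_2^2+\|m_\theta'\|_2^2\big)d\theta\lesssim\int(1+|\xi|)^{d+1}\big(|\hat g|^2+|\nabla\hat g|^2\big)d\xi\lesssim\|g\|_{H^{(d+1)/2}}^2.\]
The last step holds because $\nabla\hat g$ is the transform of $-izg$, and $g$ is supported in a fixed ball. Finally, $G_\theta(\theta\cdot z)=\int G_\theta'(b)1\{\theta\cdot z\ge b\}\,db$. Hence $|\nu g-\rho g|\lesssim t\int\|G_\theta'\|_1\,d\theta$, which proves the lemma.
\end{proof}

\end{document}
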